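# Following the Gaussian Leader in Infinitely Many Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study on-line Gaussian density estimation when the instances come from an arbitrary bounded subset of a Hilbert space. After removing a term that does not depend on the data, we determine the worst-case regret of follow-the-leader, up to universal constants, from the Kolmogorov widths of the set. The average regret vanishes on every sequence if and only if the widths are square-summable. On ellipsoids and Hölder classes, no strategy that respects the hallucinated variance has a better rate.

## 1 Introduction

In on-line Gaussian density estimation, a learner announces a Gaussian before each instance arrives and is charged the negative log-likelihood of that instance. Its regret is its total loss minus that of the best single Gaussian in hindsight. The follow-the-leader strategy (FTL) announces the Gaussian that best fits the past.

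Dasgupta and Hsu (2007) analyzed FTL on a ball of radius $r$ in $\mathbb R^d$, with a hallucinated zeroth trial of variance $\tilde\sigma^2$. They found an unusual combination of behaviors. The worst-case regret after $T$ trials is of order $dT$, yet the regret on each fixed sequence is $o(T)$.

Which property of the ball is responsible? Their proofs treat the $d$ directions one at a time, so they say nothing about instances that are curves or kernel feature vectors. We ask for which sets of instances their two conclusions hold, and what takes the place of $d$.

The regret is the sum of a term close to $(d/4)\ln(T+1)$, which is the same for all data, and a term that makes sense in any Hilbert space. We call the latter the *net regret* $\tilde R_T$. It turns out to be governed by the *Kolmogorov widths* of the instance set $X$,

$$w_j \triangleq \inf_{\dim L\le j}\ \sup_{x\in X}\ \operatorname{dist}(x,L),\qquad j=0,1,2,\dots,$$

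where $L$ ranges over linear subspaces. We prove the following.

- For every bounded $X$ containing the origin, every $\tilde\sigma$ and every $T$, the worst-case net regret of FTL is within universal constant factors of
$$T\cdot\min_{\theta\ge0}\Big\{T\big(\theta-\ln(1+\theta)\big)+\sum_{j\ge0}\big(w_j^2/\tilde\sigma^2-\theta\big)_+\Big\}.$$
- For every bounded $X$, the two conclusions of Dasgupta and Hsu hold or fail together:
$$\tilde R_T=o(T)\text{ on every sequence}\iff \sup\tilde R_T=O(T)\iff\sum_j w_j^2<\infty .$$
- On ellipsoids and Hölder classes, FTL has the optimal rate among all strategies that keep the variance in trial $t$ at least $\tilde\sigma^2/t$ in every direction.

In particular, compactness is not enough. On $\alpha$-Hölder curves, FTL has vanishing average net regret on every sequence exactly when $\alpha>1/2$. On monotone curves its worst-case net regret is $\Theta(T\ln T)$.

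### 1.1 Related Work

The closest work is that of Dasgupta and Hsu (2007). We use their setting, their formula for the increments of the regret, their trace potential, and their idea of attacking after a long quiet period. With $\rho=r^2/\tilde\sigma^2$, their bounds for the ball are $\Omega(d\rho^2T)$, for $\rho\le1$, and $O(d(\rho+\rho^2)T)$. Our formula shows that the true order at long horizons is $d\rho T$ for every $\rho$.

Logarithmic bounds for FTL are known for particular exponential families (Azoury and Warmuth, 2001), and when the estimates stay in a compact set of parameters (Kotłowski and Grünwald, 2011). Grünwald and Kotłowski (2010) give logarithmic lower bounds for all in-model strategies in one-parameter families. We know of no earlier result for the present problem that depends on the shape of the instance set.

Our methods have two further sources. Determinant bounds on sums of leverage scores are standard in on-line regression and bandits, including with kernels (Srinivas et al., 2010). So is counting large scores by applying such a bound to a subsequence (Russo and Van Roy, 2013). In the theory of reduced bases, Binev et al. (2011) and DeVore et al. (2013) compare greedy selection with Kolmogorov widths, and the latter split a determinant along a near-optimal subspace. Our Lemmas 2 and 3 are regularized relatives of those comparisons. To obtain an exact criterion, they must lose no logarithmic factor.

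## 2 On-Line Gaussian Density Estimation in Hilbert Space

We start in $\mathbb R^d$, with a nonempty bounded set $X$. The regret is unchanged by a change of units, so we take $\tilde\sigma=1$ throughout.

For trial $t=1,2,\dots$

- The learner announces a mean $\mu_t$ and a covariance $\Sigma_t\succ0$.
- Nature picks $x_t\in X$.
- The learner pays $\frac12(x_t-\mu_t)^\top\Sigma_t^{-1}(x_t-\mu_t)+\frac12\ln\det\Sigma_t$.

The loss in trial $0$ is the expected loss on a random vector with mean $0$ and covariance $I$. The learner plays its minimizer $(0,I)$. The regret $R_T$ is measured over trials $0,\dots,T$.

Define

$$m_t\triangleq\frac1t\sum_{i<t}x_i,\qquad a_t\triangleq\sqrt{\frac t{t+1}}\,(x_t-m_t),\qquad S_t\triangleq I+\sum_{i<t}a_ia_i^\top=I+\sum_{i<t}x_ix_i^\top-t\,m_tm_t^\top, \tag{1}$$

where the sums start at $i=1$. The best Gaussian for trials $0,\dots,t-1$ has mean $m_t$, covariance $S_t/t$ and total loss $\frac t2(d+\ln\det(S_t/t))$ (Dasgupta and Hsu, 2007, equations (7) and (8)).

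### 2.1 Degeneracies

Two difficulties appear as $d\to\infty$. The first is that even unused coordinates contribute to the regret. By the formula above, $R_T=\tilde R_T+d\,c_T$, where

$$c_T=\tfrac12\big((T+1)\ln(T+1)-T-\ln T!\big)=\tfrac14\ln(T+1)+O(1)$$

and

$$\tilde R_T\triangleq\frac12\sum_{t=1}^T\Big[(x_t-\mu_t)^\top\Sigma_t^{-1}(x_t-\mu_t)+\ln\det(t\Sigma_t)\Big]-\frac{T+1}2\ln\det S_{T+1}. \tag{2}$$

The term $d\,c_T$ depends on neither the data nor the strategy, so we study the net regret (2). It is well defined in any real Hilbert space, provided $t\Sigma_t-I$ has finite rank. From now on $X$ lies in such a space, of finite or infinite dimension.

The second difficulty concerns strategies other than FTL. In infinite dimensions, a compact set has negligible projections on subspaces of arbitrarily large dimension. By halving its variance on such a subspace, a learner could make (2) as negative as it liked. We call a strategy *floored* if $t\Sigma_t-I$ is always positive semidefinite and of finite rank. Such a strategy keeps the variance supplied by the zeroth trial, as the leader does.

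### 2.2 Follow-the-Leader

FTL plays $(\mu_t,\Sigma_t)=(m_t,S_t/t)$. Let

$$q_t\triangleq a_t^\top S_t^{-1}a_t,\qquad \varphi(u)\triangleq u-\ln(1+u).$$

**Lemma 1.** *The net regret of FTL is $\tilde R_T=\sum_{t=1}^T\frac{t+1}2\,\varphi(q_t)$.*

*Proof.* The quadratic form in (2) equals $(t+1)q_t$, and $\ln\det S_t=\sum_{i<t}\ln(1+q_i)$. So the coefficient of $\ln(1+q_t)$ in $2\tilde R_T$ is $(T-t)-(T+1)=-(t+1)$. □

The derivative $\varphi'(u)=u/(1+u)$ is increasing and concave, and it vanishes at $0$. Hence, for $u\ge0$ and $c\ge1$,

$$u\varphi'(u)\le2\varphi(u),\qquad\varphi'(cu)\le c\,\varphi'(u),\qquad\varphi(cu)\le c^2\varphi(u). \tag{3}$$

### 2.3 Widths

Write $\delta_j\triangleq w_j^2$, which is $w_j^2/\tilde\sigma^2$ in the original units. This sequence is nonincreasing. Let

$$D(\lambda)\triangleq\#\{j\ge0:\delta_j>\lambda\}.$$

If all of $X$ is within distance $\sqrt\lambda$ of a $k$-dimensional subspace, then $D(\lambda)\le k$. The quantity that replaces the dimension is

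$$W_T\triangleq\int_0^\infty\min\{D(\lambda),\,T\varphi'(\lambda)\}\,d\lambda=\min_{\theta\ge0}\Big\{T\varphi(\theta)+\sum_j(\delta_j-\theta)_+\Big\}. \tag{4}$$

To see that the two forms agree, note that the expression in braces is $\int_0^\theta T\varphi'+\int_\theta^\infty D$, and take $\theta$ where the two monotone functions cross. By monotone convergence, $W_T$ increases to $\sum_j\delta_j$ as $T\to\infty$.

### 2.4 Lower Bounds

Nature will wait for half of the trials and then repeatedly play an instance that FTL finds most surprising. If some trial offers no surprising instance, then all of $X$ lies in a small multiple of the current covariance ellipsoid. That ellipsoid can have many long axes only if the learner has already paid for them.

Write $\|v\|_t^2\triangleq v^\top S_t^{-1}v$. Call $x_t$ *greedy* if $\|x_t-m_t\|_t^2\ge\frac12\sup_{x\in X}\|x-m_t\|_t^2$.

**Lemma 2.** *Let $\tau=\lfloor T/2\rfloor$. Let $V$ be an $s$-dimensional subspace containing $x_1,\dots,x_\tau$ and some point $x_*\in X$. If $x_{\tau+1},\dots,x_T$ are greedy, then FTL has*

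$$\tilde R_T\ge2^{-14}\,T\,(W_T-s\delta_0).$$

*Proof.* For $\lambda>0$, let $Q(\lambda)$ be the sum of $\varphi'(q_i)$ over those $i\in(\tau,T]$ with $q_i>\lambda$. We claim that

$$2Q(\lambda)\ge\min\{(D(32\lambda)-s)_+,\ T\varphi'(\lambda)\}. \tag{5}$$

This is clear if $q_i>\lambda$ for all $i\in(\tau,T]$, since there are at least $T/2$ such trials. Otherwise, let $t$ be the first trial after $\tau$ with $q_t\le\lambda$. For every $x\in X$, greediness gives

$$\|x-m_t\|_t^2\le2\,\frac{t+1}t\,q_t\le4\lambda.$$

By the triangle inequality, $\|x-x_*\|_t^2\le16\lambda$.

Put $U=S_{\tau+1}^{-1/2}$, and note that the range of $I-U$ lies in $V$. For $i>\tau$ let $b_i=Ua_i$ and $M_i=US_iU$. Then $M_{\tau+1}=I$, $M_{i+1}=M_i+b_ib_i^\top$ and $b_i^\top M_i^{-1}b_i=q_i$. Using the Sherman–Morrison formula, then $M_i\succeq I$, and then the choice of $t$,

$$\operatorname{Tr}(I-M_t^{-1})=\sum_{\tau<i<t}\frac{b_i^\top M_i^{-2}b_i}{1+q_i}\le\sum_{\tau<i<t}\varphi'(q_i)\le Q(\lambda).$$

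Let $E$ be the span of the eigenvectors of $M_t$ with eigenvalue above $2$. Each contributes more than $1/2$ to this trace, so $\dim E\le2Q(\lambda)$.

For $x\in X$, the vector $y=U(x-x_*)$ satisfies

$$\operatorname{dist}(y,E)^2\le2\,y^\top M_t^{-1}y=2\|x-x_*\|_t^2\le32\lambda .$$

Also $x-y=x_*+(I-U)(x-x_*)\in V$. Thus all of $X$ is within $\sqrt{32\lambda}$ of $V+E$. This gives $D(32\lambda)\le s+2Q(\lambda)$ and proves (5).

Now integrate (5) over $\lambda>0$. By (3), the left side gives

$$2\sum_{\tau<i\le T}q_i\varphi'(q_i)\le4\sum_{\tau<i\le T}\varphi(q_i).$$

On the right, use $\varphi'(\lambda)\ge\varphi'(32\lambda)/32$ and substitute $u=32\lambda$. Since $D$ vanishes beyond $\delta_0$, the integral is at least

$$2^{-10}\int_0^{\delta_0}\min\{(D(u)-s)_+,\,T\varphi'(u)\}\,du\ge2^{-10}(W_T-s\delta_0).$$

Finally, all terms in Lemma 1 are nonnegative, and those with $t>\tau$ have weight at least $T/4$. □

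**Theorem 1.** *For every $T\ge1$, there is a sequence in $X$ on which FTL has $\tilde R_T\ge2^{-14}\,T(W_T-\delta_0)$. If $0\in X$, there is one on which*

$$\tilde R_T\ge2^{-14}\,T\,W_T .$$

*Proof.* Repeat a point $x_*\in X$ for $\lfloor T/2\rfloor$ trials and then play greedily. Apply Lemma 2 with $V=\operatorname{span}\{x_*\}$, choosing $x_*=0$ if possible. □

Some correction is needed when $0\notin X$, because the net regret is bounded if $X$ is a single point.

The sequence in Theorem 1 depends on $T$. However, a finite history spans only finitely many dimensions. When the widths are not square-summable, this loss is negligible and the attack can be repeated at full strength.

**Theorem 2.** *If $\sum_j\delta_j=\infty$, there is one sequence in $X$ on which FTL has $\tilde R_T\ge2^{-15}\,T\,W_T$ for infinitely many $T$. On this sequence, $\limsup_T\tilde R_T/T=\infty$.*

*Proof.* Suppose a nonempty finite prefix has been chosen, and let $s$ be the dimension of its span. Since $W_T\to\infty$, we can pick $T$, at least twice the length of the prefix, with $W_T\ge2s\delta_0$. Repeat $x_1$ until trial $\lfloor T/2\rfloor$ and play greedily until trial $T$. Lemma 2 gives the bound at this $T$. Now start again from the longer prefix. □

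### 2.5 Upper Bounds

By Lemma 1, it suffices to bound $\sum_t\varphi(q_t)$. We do so by counting, for each level $\lambda$, the trials with $q_t>\lambda$. Only squared widths of order $\lambda$ or larger affect this count, and they enter logarithmically. The logarithms disappear when we integrate over $\lambda$.

**Theorem 3.** *For every $T\ge1$ and every sequence in $X$, we have $\sum_{t\le T}\varphi(q_t)\le256\,W_T$. Consequently FTL has*

$$\tilde R_T\le256\,T\,W_T.$$

*Proof.* Let $N(\lambda)\triangleq\#\{t\le T:q_t>\lambda\}$, so that

$$\sum_{t\le T}\varphi(q_t)=\int_0^\infty N(\lambda)\varphi'(\lambda)\,d\lambda.$$

Fix $\theta\ge0$. By (3), the range $\lambda\le16\theta$ contributes at most $T\varphi(16\theta)\le256\,T\varphi(\theta)$. By Lemma 3 below and the substitution $\lambda=16u$, the remaining range contributes at most

$$16\sum_{j:\,\delta_j>\theta}\int_\theta^{\delta_j}\Big(6+4\ln\frac{\delta_j}u\Big)du\le160\sum_j(\delta_j-\theta)_+ .$$

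Here we used $\int_\theta^\delta\ln(\delta/u)\,du\le\delta-\theta$. Minimizing over $\theta$ gives the first claim. The second follows from Lemma 1, since $(t+1)/2\le T$. □

**Lemma 3.** *For every $\lambda>0$,*

$$N(\lambda)\,\varphi'(\lambda)\le\sum_{j:\,\delta_j>\lambda/16}\Big(6+4\ln\frac{16\delta_j}\lambda\Big).$$

*Proof.* Write $N=N(\lambda)$, $h=N\varphi'(\lambda)$ and $k=D(\lambda/16)$. We may assume $k<N$, since otherwise $h\le k$.

Let $b_1,\dots,b_N$ be the vectors $a_t$ with $t\le T$ and $q_t>\lambda$, in order. Deleting terms from $S_t$ can only increase its inverse, so

$$b_i^\top\Big(I+\sum_{l<i}b_lb_l^\top\Big)^{-1}b_i>\lambda\quad\text{for each }i.$$

Hence $\det(I+\sum_ib_ib_i^\top)\ge(1+\lambda)^N$. In terms of the eigenvalues $g_1\ge\dots\ge g_N\ge0$ of the Gram matrix of the $b_i$, this says

$$0\le\sum_{i=1}^N\ln\frac{1+g_i}{1+\lambda}. \tag{6}$$

If $X$ is within distance $w$ of a subspace, then so is each $m_t$, and each $a_t$ is within $2w$. The least total squared distance from the $b_i$ to a subspace of dimension at most $j$ is $\sum_{i>j}g_i$. Therefore

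$$\sum_{i>j}g_i\le4N\delta_j\quad\text{for all }j\ge0. \tag{7}$$

We split (6) at $i=k$. For the later terms, use $\ln z\le z-1$, then (7) and $\delta_k\le\lambda/16$:

$$\sum_{i>k}\ln\frac{1+g_i}{1+\lambda}\le\frac{N\lambda/4-(N-k)\lambda}{1+\lambda}\le k-\frac{3h}4. \tag{8}$$

For $i\le k$, take $j=\lfloor i/2\rfloor$. The sum in (7) has at least $i/2$ terms that are at least $g_i$, so $g_i\le8N\delta_j/i$. Since $j<k$, we also have $16\delta_j/\lambda>1$. Thus

$$\frac{1+g_i}{1+\lambda}\le1+\frac{16\delta_j}\lambda\cdot\frac h{2i}\le\frac{16\delta_j}\lambda\Big(1+\frac h{2i}\Big).$$

Each $j$ arises from at most two values of $i$. Moreover, $\ln(1+z)\le\sqrt z$ gives

$$\sum_{i\le k}\ln\Big(1+\frac h{2i}\Big)\le\sqrt{2hk}\le\frac h4+2k.$$

Substituting these bounds and (8) into (6), we get

$$0\le3k-\frac h2+2\sum_{j<k}\ln\frac{16\delta_j}\lambda,$$

which is the claim. □

FTL makes no use of $X$, so Theorem 3 may be applied to the set of instances actually observed. The theorem also settles the average regret.

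**Theorem 4.** *If $\sum_j\delta_j<\infty$, then FTL has $\tilde R_T/T\to0$ on every sequence in $X$.*

*Proof.* By Theorem 3, $\sum_{t\ge1}\varphi(q_t)\le256\sum_j\delta_j<\infty$. For any $n$, Lemma 1 gives $0\le\limsup_T\tilde R_T/T\le\sum_{t>n}\varphi(q_t)$. Let $n\to\infty$. □

Theorems 2, 3 and 4 together answer our question.

**Corollary 1.** *For FTL on a nonempty bounded set $X$, the following are equivalent.*

1. *$\sum_jw_j^2<\infty$.*
2. *The worst-case net regret is $O(T)$.*
3. *The net regret is $O(T)$ on each sequence.*
4. *The net regret is $o(T)$ on each sequence.*

In particular, no choice of $\tilde\sigma$ changes whether these statements hold.

## 3 Particular Sets and Other Strategies

### 3.1 Balls, Curves and Kernels

**Balls.** For the ball of radius $r$ in $\mathbb R^d$, we have $\delta_j=\rho=r^2/\tilde\sigma^2$ for $j<d$ and $\delta_j=0$ afterwards. The integrand in (4) is concave and nondecreasing on $[0,\rho)$, so $W_T$ is within a factor $2$ of $\rho\min\{d,T\varphi'(\rho)\}$. Up to universal constants, the worst-case net regret of FTL is therefore

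$$T\min\{d\rho,\ T\rho,\ T\rho^2\}.$$

**Polynomial widths.** Suppose $0\in X$ and $w_j\asymp j^{-\alpha}$. Then $D(\lambda)\asymp\lambda^{-1/(2\alpha)}$ for small $\lambda$, and the functions in (4) cross at $\lambda\asymp T^{-2\alpha/(2\alpha+1)}$. With constants depending on $X$ and $\tilde\sigma$,

$$\sup\tilde R_T\asymp\begin{cases}T&\text{if }\alpha>1/2,\\ T\ln T&\text{if }\alpha=1/2,\\ T^{2/(1+2\alpha)}&\text{if }\alpha<1/2.\end{cases} \tag{9}$$

To bound widths from below, we use the following fact. Among any $2j$ orthonormal vectors, one has squared distance at least $1/2$ from a given $j$-dimensional subspace, because their squared projections sum to at most $j$.

**Hölder curves.** Let $X\subset L^2[0,1]$ consist of the functions with $|x(u)|\le1$ and $|x(u)-x(v)|\le|u-v|^\alpha$, where $0<\alpha\le1$. Piecewise constant approximation gives $w_j\le j^{-\alpha}$. The orthogonal functions $\pi^{-1}i^{-\alpha}\sin(\pi iu)$ lie in $X$ and give a matching lower bound. So (9) applies.

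**Monotone curves.** Let $X\subset L^2[0,1]$ consist of the nondecreasing functions with values in $[0,1]$. Piecewise constant approximation gives $w_j^2\le1/j$. The indicators of $2j$ equal intervals are orthogonal, and each is a difference of two members of $X$. Hence $(2w_j)^2\ge1/(4j)$, and this is the critical case $\alpha=1/2$.

**Kernels.** Let $X$ be the set of feature vectors of a continuous translation-invariant kernel on the $m$-dimensional torus. List its eigenvalues as $\beta_1\ge\beta_2\ge\cdots$, keeping each sine–cosine pair adjacent. Averaging over the torus gives $w_j^2\ge\sum_{i>j}\beta_i$. The first $j$ coordinates achieve equality unless $j$ splits a pair. So the statements of Corollary 1 hold exactly when $\sum_ii\beta_i<\infty$. For the periodic Matérn kernel of smoothness $\nu$, where $\beta_i\asymp i^{-1-2\nu/m}$, the condition is $\nu>m/2$.

### 3.2 Regret Bounds for Floored Strategies

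One might blame the superlinear rates in (9) on FTL. The next theorem shows that they belong to the problem whenever the widths are realized by orthogonal instances.

**Theorem 5.** *Suppose $X$ contains $0$ and $\pm u_0,\pm u_1,\dots$, where the $u_j$ are orthogonal and $\|u_j\|=\kappa w_j\le1$ for some $\kappa\in(0,1]$. For every floored strategy, even a randomized one that knows $T$, there is a sequence in $X$ with*

$$\mathbb E\,\tilde R_T\ge2^{-17}\kappa^4\,T\,W_T-1 .$$

*If also $\sum_j\delta_j=\infty$, then every deterministic floored strategy has $\limsup_T\tilde R_T/T=\infty$ on some sequence in $X$.*

The widths of an ellipsoid centered at the origin are its semi-axes (Pinkus, 1985), so the theorem applies with $\kappa=\min\{1,1/w_0\}$. It applies to Hölder curves by rescaling the sines above. On these sets, FTL is minimax optimal among floored strategies up to a factor independent of $T$.

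### 3.3 Proof of Theorem 5

Nature plays zeros and then switches to independent instances. On the active directions, their variance equals that of the leader at the moment of the switch. This makes the first-order terms of the regret cancel. What remains is a gap in Jensen's inequality, as in the view of minimax regret taken by Abernethy et al. (2009).

**The active directions.** Let $\eta_j=\|u_j\|^2=\kappa^2\delta_j$, and let $k$ be the first index with $T\eta_k<192(k+1)$. Take $\theta=\delta_k$ in (4). Using $\varphi(u)\le u^2/2$ and $\kappa\le1$, we get

$$\kappa^4W_T\le\frac{T\eta_k^2}2+\sum_{j<k}\eta_j .$$

If $k=0$, then $\kappa^4TW_T\le192^2/2<2^{17}$. The zero sequence, on which $\tilde R_T\ge0$, then proves the bound. If $k\ge1$, then $T\eta_k^2/2\le192\,k\eta_k$, and so

$$\kappa^4W_T\le193\sum_{j<k}\eta_j. \tag{10}$$

**The sequence.** Put $\tau=\lfloor T/2\rfloor$, $v=1/(\tau+1)$ and $b=(T+1)v\in[3/2,2]$. Let $x_t=0$ for $t\le\tau$. Each later instance is drawn independently. For each $j<k$, with probability $p_j=v/\eta_j$ it is $u_j$ times a uniformly random sign. Otherwise it is $0$. This is possible because

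$$\sum_{j<k}p_j\le\frac{2k}{T\eta_{k-1}}\le\frac1{96}.$$

These instances have mean zero and covariance $v\sum_{j<k}e_je_j^\top$, where $e_j=u_j/\|u_j\|$.

**The learner's loss.** For a floored strategy, every bracket in (2) is nonnegative. Fix $t>\tau$ and condition on the past and on the learner's choice. Let $P=(t\Sigma_t)^{-1}\preceq I$ and $P_{jj}=e_j^\top Pe_j$. All diagonal entries of $P$ are at most $1$, so Hadamard's inequality gives $\det P\le\prod_{j<k}P_{jj}$. The expected bracket is therefore at least

$$\sum_{j<k}\big(tvP_{jj}-\ln P_{jj}\big)\ge k\big(1+\ln(tv)\big).$$

Since $t\ln(1+1/t)\le1$, we have

$$1+\ln(tv)\ge t\ln((t+1)v)-(t-1)\ln(tv).$$

The right side telescopes over $\tau<t\le T$, so the expected brackets sum to at least $kT\ln b$.

**The comparator's loss.** Let $N_j$ count the occurrences of $\pm u_j$, and let $Y_j=1+\eta_jN_j$. By (1), $\det S_{T+1}\le\prod_{j<k}Y_j$. Also $\mathbb EY_j=b$. With $Z_j=Y_j/b-1$, it follows that $\mathbb E\ln Y_j=\ln b-\mathbb E\varphi(Z_j)$. Hence

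$$\mathbb E\,\tilde R_T\ge\frac12\sum_{j<k}\big((T+1)\,\mathbb E\varphi(Z_j)-\ln b\big). \tag{11}$$

Since $N_j$ is binomial,

$$\mathbb EZ_j^2=\frac{\eta_j(b-1)(1-p_j)}{b^2}\ge\frac{\eta_j}{16}.$$

The third central moment of a binomial is at most its variance, and $\eta_j/b\le1$, so $\mathbb EZ_j^3\le\mathbb EZ_j^2$. For all $z>-1$ we have $\varphi(z)\ge z^2/(2(2+z))$. This follows from (3) when $z\ge0$, and from $\varphi(z)\ge z^2/2$ when $z<0$. By Cauchy–Schwarz,

$$\mathbb E\varphi(Z_j)\ge\frac{(\mathbb EZ_j^2)^2}{2\,\mathbb E[Z_j^2(2+Z_j)]}\ge\frac{\mathbb EZ_j^2}6\ge\frac{\eta_j}{96}.$$

For $j<k$ we have $\ln b\le1\le T\eta_j/192$. So (11) and (10) give

$$\mathbb E\,\tilde R_T\ge\frac T{384}\sum_{j<k}\eta_j\ge2^{-17}\kappa^4\,T\,W_T .$$

Some realization of the sequence achieves at least this average, which proves the first claim.

**A single sequence.** Suppose $W_T\to\infty$, and fix any prefix $x_1,\dots,x_n$. For large $T$, run the same construction with this prefix in place of the first $n$ zeros. The bound on the learner's loss is unchanged. For positive semidefinite $A$ and $B$ of finite rank, $\det(I+A+B)\le\det(I+A)\det(I+B)$. So the bound on $\ln\det S_{T+1}$ grows only by the constant $\ln\det(I+\sum_{i\le n}x_ix_i^\top)$.

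Some continuation of the prefix therefore has $\tilde R_T/T\ge2^{-17}\kappa^4W_T-O(1)$, which is arbitrarily large for large $T$. Extending the sequence in this way again and again proves the second claim. □

## 4 Conclusion and Open Questions

Finite dimension matters to FTL only through the sum of the squared widths of the instance set. When this sum is finite, the worst-case net regret is at most linear and every sequence has sublinear net regret. When it is infinite, the worst case is superlinear, and a single sequence attains its order infinitely often.

Our description of FTL covers all bounded sets, but Theorem 5 needs orthogonal instances. We do not know whether there is a set on which some floored strategy has vanishing average net regret while FTL does not. The monotone curves are a natural test case. It would also be interesting to find the counterpart of $W_T$ for data presented in random order, and the best constant in Theorem 3.
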